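\documentclass[11pt]{amsart}
\usepackage[totalwidth=450pt,totalheight=630pt,centering]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Un}{\mathrm{U}}
\newcommand{\Vn}{\mathrm{V}}
\newcommand{\Tn}{\mathrm{T}}

\begin{document}

\title[Concentrations of convolutions]{The optimal additive bound for\\ concentrations of convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the pointwise largest function $\psi$ such that every convolution of laws on $\R$ with concentrations at most $p_1,\ldots,p_n<1$ has concentration at most $(\psi(p_1)+\ldots+\psi(p_n))^{-1/2}$. Here all concentrations refer to half-open intervals of the same length. The function $\psi$ is the minimum of a normal term and a term coming from two factors, and it switches between them exactly thirteen times. It is also optimal for the total variation distance between a law and its unit shift.
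\end{abstract}

\maketitle

For a law $P$ on $\R$, let
\[
 Q(P):=\sup_{x\in\R}P(\,]x,x+1]\,),\qquad
 D(P):=\sup_{M\text{ Borel}}|P(M)-P(M+1)|
\]
Both functionals are convex and translation invariant, and taking half-lines for $M$ shows that $Q\le D$. Let $\Un_\ell$ be the uniform distribution on $\{0,\ldots,\ell-1\}$. Then $Q(\Un_\ell^{*n})$ and $D(\Un_\ell^{*n})$ both equal the maximal probability $c_{\ell,n}$ of $\Un_\ell^{*n}$. For $\ell\ge2$, Mattner and Roos (2007b) proved that
\begin{equation}\label{MR}
 c_{\ell,n}<\sqrt{\frac{6}{\pi(\ell^2-1)n}}
\end{equation}
unless $n=2$ and $\ell\ge5$. In their Remark (d) they suggested that \eqref{MR} might lead to an improvement of Bretagnolle's (2004) inequality for arbitrary convolutions. This note determines how far such an improvement can go. We show that among all valid bounds of the form $Q(P_1*\cdots*P_n)\le(\sum_j g(Q(P_j)))^{-1/2}$ there is a smallest one, and we compute it.

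For $p\in{]0,1]}$, put $k:=\lfloor1/p\rfloor$ and define $\tau\in{]0,1]}$ by
\[
 p=\frac{\tau}{k}+\frac{1-\tau}{k+1}=\frac{k+\tau}{k(k+1)}
\]
Let $\Vn_\ell$ be the translate of $\Un_\ell$ with mean zero, and let $\Tn_p:=\tau\Vn_k+(1-\tau)\Vn_{k+1}$. We put
\[
 A(p):=\frac\pi6\big(\tau k^2+(1-\tau)(k+1)^2-1\big),\qquad
 B(p):=\frac12\Big(\frac{k(k+1)}{k+\tau^2}\Big)^2
\]
and
\[
 \psi(p):=\min\{A(p),B(p)\}
\]
These formulas remain valid for $\tau=0$, that is, for $p=1/(k+1)$. The functions $A$ and $B$ are continuous and strictly decreasing, and $A(p)=2\pi\sigma^2$, where $\sigma^2$ is the variance of $\Tn_p$.

\begin{theorem}\label{T1}
Let $F\in\{Q,D\}$, $n\in\N$ and $p_1,\ldots,p_n\in{]0,1[}$. If $P_1,\ldots,P_n$ are laws on $\R$ with $F(P_j)\le p_j$, then
\begin{equation}\label{main}
 F(P_1*\cdots*P_n)\le\frac1{\sqrt{\psi(p_1)+\ldots+\psi(p_n)}}
\end{equation}
The inequality is strict unless $n=2$, $p_1=p_2$ and $B(p_1)\le A(p_1)$. For every $p\in{]0,1[}$,
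\begin{equation}\label{examples}
 F(\Tn_p)=p,\qquad F(\Tn_p^{*2})=\frac1{\sqrt{2B(p)}},\qquad
 \lim_{n\to\infty}\sqrt n\,F(\Tn_p^{*n})=\frac1{\sqrt{A(p)}}
\end{equation}
Hence \eqref{main} remains generally valid with a function $g:{]0,1[}\to{]0,\infty[}$ in place of $\psi$ if and only if $g\le\psi$ everywhere.
\end{theorem}

\begin{theorem}\label{T2}
Let $F\in\{Q,D\}$, $n\in\N$ and $p\in{]0,1[}$. The inequality
\begin{equation}\label{normal}
 F(P_1*\cdots*P_n)<\frac1{\sqrt{nA(p)}}
\end{equation}
holds for all laws $P_j$ on $\R$ with $F(P_j)\le p$ if and only if $n\ne2$ or $p$ belongs to
\[
 G:=\{p\in{]0,1[}\,:\,A(p)<B(p)\}
\]
The set $G$ consists of seven open intervals. One is $]p_*,1[$ with $p_*=0.2007\ldots$, and for each $k\in\{5,\ldots,10\}$ there is one whose closure lies in $]\frac1{k+1},\frac1k[$.
\end{theorem}

\noindent\textbf{Remarks.}
\begin{enumerate}[label=\textbf{(\alph*)},wide]
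\item Since $A(1/\ell)=\pi(\ell^2-1)/6$ and $B(1/\ell)=\ell^2/2$, Theorem~\ref{T2} contains \eqref{MR}. Theorem~\ref{T1} shows that the exception $n=2$ is the only obstacle to a normal bound, even for arbitrary and unequal factors. Precisely, the bound $(\sum_jA(p_j))^{-1/2}$ holds for all convolutions with the $p_j$ taken from a given subset of $]0,1[$ if and only if $A\le B$ on that subset. This applies, for example, to $[0.2008,1[$. The single threshold $\ell=5$ does not persist between the reciprocals of integers: the normal bound fails for $p=1/10$ and for $p=1/11$, but holds for their arithmetic mean.

\item Bounds of the order of \eqref{main} go back to Kesten (1969) for equal $p_j$. As reported by Mattner and Roos (2007b, Remark (b)), Bretagnolle's theorem applied to $\Un_\ell^{*n}$ gives \eqref{main} with $\pi\ell^2/8$ in place of $\psi(1/\ell)$, which is weaker for every $\ell\ge3$. For laws on $\Z$, Madiman, Melbourne and Roberto (2021, Theorem 4.9) obtained the bound $(1+\frac1{22}\sum_j(p_j^{-2}-1))^{-1/2}$. For comparison,
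\begin{equation}\label{minor}
 \psi(p)\ge\max\Big\{\pi(1-p),\,\frac{p^{-2}-1}2\Big\},\qquad
 \psi(p)=\pi(1-p)\ \text{ if }p\ge\tfrac12
\end{equation}
Indeed, $A$ is a piecewise linear interpolant of the convex function $\pi(p^{-2}-1)/6$ and equals $\pi(1-p)$ on $[\frac12,1]$, while $p^2(1-p)\le4/27$ gives
\begin{equation}\label{Bp}
 B(p)\ge\frac1{2p^2}>\pi(1-p)
\end{equation}

\item The closest earlier result is due to Ju\v{s}kevi\v{c}ius (2022). Extending work of Leader and Radcliffe (1994), he proved that the laws $\Tn_{p_j}$ maximize $Q(P_1*\cdots*P_n)$, and we use this in Lemma~\ref{Lred}. Still earlier comparisons with uniform laws are discussed in Mattner and Roos (2007b, Remark (d)). The explicit bounds of Ju\v{s}kevi\v{c}ius either contain an unspecified $o(1)$ term or assume that all $p_j\ge1/2$. Theorem~\ref{T2} removes the $o(1)$ from his Corollary 1.3 for every $n\neq2$. For $F=Q$ and all $p_j\ge1/2$, inequality \eqref{main} already follows from his theorem and Kanter's (1976) bound, see Mattner and Roos (2007a, Theorem 1.2 and (8)). If only laws on $\Z$ are admitted, maximizing $Q$ is a different problem, solved asymptotically by Kurauskas (2026).

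\item For laws on $\Z$ and $\lambda:=\sum_j(1-D(P_j))$, Mattner and Roos (2007a, Corollary 1.6) sharpened a smoothness bound of Barbour and Xia (1999) to
\[
 D(P_1*\cdots*P_n)\le\sqrt{2/\pi}\,(\tfrac14+\lambda)^{-1/2}
\]
By \eqref{main} and \eqref{minor}, the right-hand side can be replaced by $(\pi\lambda)^{-1/2}$. This is smaller whenever the former bound is below one, and asymptotically it is smaller by the factor $\sqrt2$.

For $F=D$, the function $\psi$ is optimal even among laws on $\Z$. To see this, let $P:=\tau\Un_k+(1-\tau)\,\delta_{nk+2}*\Un_{k+1}$. The terms in the binomial expansion of $P^{*n}$ have supports separated by gaps. So $D(P)=p$ and, in the notation of Lemma~\ref{Lred}, $D(P^{*n})=q(p,\ldots,p)=D(\Tn_p^{*n})$.

\item For $p\le1/11$ we have $\psi(p)=B(p)\ge1/(2p^2)$. By rescaling, \eqref{main} therefore shows that a convolution of densities bounded by $M_1,\ldots,M_n$ is bounded by $\sqrt2\,(\sum_jM_j^{-2})^{-1/2}$. This is the inequality of Bobkov and Chistyakov (2014), which for uniform densities is Ball's (1986) cube slicing theorem. A similar competition between two and infinitely many summands occurs in Haagerup's (1981) Khintchine constants.

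\item Our use of H\"older's inequality follows Ball (1986), and the idea of comparing distribution functions is taken from Nazarov and Podkorytov (2000). For $p=1/\ell$, Melbourne and Roberto (2021, Theorem 1.7), continuing Xu, Madiman and Melbourne (2018), proved inequality \eqref{Is} below with $(\ell^2-1)/2$ in place of $\psi(p)$. Lemma~\ref{Lint} gives the best constant, and does so for every $p$. In contrast to Ball's setting, a dominant factor cannot always be handled by discarding the others, and we use an interpolation in $p$ instead.

\item Optimality in Theorem~\ref{T1} refers to bounds of the additive form \eqref{main}. For individual $p_1,\ldots,p_n$, the exact maximum $q$ from Lemma~\ref{Lred} satisfies
\[
 (1+2\Psi)^{-1/2}\le q(p_1,\ldots,p_n)\le\Psi^{-1/2},\qquad\Psi:=\sum_{j=1}^n\psi(p_j)
\]
For the lower bound, recall that a law on $\Z$ with variance $v$ has an atom of size at least $(1+12v)^{-1/2}$, see Madiman, Melbourne and Roberto (2021, Theorem 4.10). Then apply Jensen's inequality in \eqref{defq} and use $6A/\pi\le2\psi$, which follows from Lemma~\ref{Lratio}.
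\end{enumerate}
\medskip

The proofs rest on four lemmas. Let $c(\ell_1,\ldots,\ell_n)$ be the maximal probability of $\Un_{\ell_1}*\cdots*\Un_{\ell_n}$. Given $p_1,\ldots,p_n\in{]0,1]}$ with parameters $k_j,\tau_j$, let $K_1,\ldots,K_n$ be independent, with $K_j=k_j$ with probability $\tau_j$ and $K_j=k_j+1$ otherwise. We put
\begin{equation}\label{defq}
 q(p_1,\ldots,p_n):=\E\,c(K_1,\ldots,K_n)
\end{equation}
In each variable, $q$ is affine on every interval $[\frac1{k+1},\frac1k]$. Also $q(p_1,\ldots,p_n)\le\E(1/K_1)=p_1$. Further, let
\[
 d_\ell(t):=\frac{\sin(\ell t)}{\ell\sin t},\qquad
 f_p(t):=\int\cos(2tx)\,\Tn_p(\dd x)=\tau d_k(t)+(1-\tau)d_{k+1}(t)
\]
and let $\mu$ be the law on $[0,\pi]$ with density $(1+\cos t)/\pi$.

\begin{lemma}\label{Lred}
Let $F\in\{Q,D\}$, $p_j\in{]0,1]}$ and $F(P_j)\le p_j$ for $j=1,\ldots,n$. Then
\[
 F(P_1*\cdots*P_n)\le F(\Tn_{p_1}*\cdots*\Tn_{p_n})=q(p_1,\ldots,p_n)=\int\prod_{j=1}^nf_{p_j}\,\dd\mu
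\]
\end{lemma}

\begin{proof}
The law $\Vn_{\ell_1}*\cdots*\Vn_{\ell_n}$ is symmetric and unimodal on $\Z$ or on $\Z+\frac12$, since convolution preserves log-concavity of sequences. So its values of $Q$ and $D$, and its mass on $\{0,\frac12\}$, all equal $c(\ell_1,\ldots,\ell_n)$. The law $T:=\Tn_{p_1}*\cdots*\Tn_{p_n}$ is a mixture of such laws, and convexity gives
\[
 q(p_1,\ldots,p_n)=T(\{0,\tfrac12\})\le Q(T)\le D(T)\le q(p_1,\ldots,p_n)
\]
Fourier inversion on $\frac12\Z$ shows that $T(\{0,\frac12\})$ is the stated integral. This proves the equalities. For $F=Q$, the inequality is Theorem 1.2 of Ju\v{s}kevi\v{c}ius (2022), with $\ell=1$ there and with all lengths halved.

It follows that $q$ is increasing in each variable. It is also concave in each variable. Indeed, if $p_1=\alpha p'+(1-\alpha)p''$ with $\alpha\in[0,1]$, then $P:=\alpha\Tn_{p'}+(1-\alpha)\Tn_{p''}$ has $Q(P)\le p_1$, so that
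\[
 \alpha\,q(p',p_2,\ldots)+(1-\alpha)\,q(p'',p_2,\ldots)
 =(P*\Tn_{p_2}*\cdots*\Tn_{p_n})(\{0,\tfrac12\})\le q(p_1,p_2,\ldots)
\]

Now let $F=D$. Consider first a law $P$ on $\Z$ with counting density $g$. For $z>0$, split the finite set $\{g>z\}$ into maximal runs of consecutive integers. The number of runs is the number of $m$ with $g(m-1)\le z<g(m)$, and its integral over $z$ is $\sum_m(g(m)-g(m-1))^+=D(P)$. Thus $g=\int_0^1\mathbf 1_{\{g>z\}}\,\dd z$ represents $P$ as a mixture of translates of $\Un_N$, with a random length $N$ satisfying $\E(1/N)=D(P)$. A law on $\R$ has such a representation too. To see this, condition on the fractional part, and note that $D(P)$ is the mean of the values of $D$ at the conditional laws.

Take independent such lengths $N_j$ for the $P_j$. Convexity of $D$, and then Jensen's inequality in one variable at a time, yield
\[
 D(P_1*\cdots*P_n)\le\E\,q\Big(\frac1{N_1},\ldots,\frac1{N_n}\Big)
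 \le q(D(P_1),\ldots,D(P_n))\le q(p_1,\ldots,p_n)\qedhere
\]
\end{proof}

\begin{lemma}\label{Lratio}
The function $H:=3A/(\pi B)$ satisfies $H\le1$ on $]0,1[$ and $H<7/9$ on $[\frac49,\frac12]$. The set $G=\{H<3/\pi\}$ has the form stated in Theorem~\ref{T2}.
\end{lemma}

\begin{proof}
In terms of $k$ and $\tau\in[0,1]$, the function is
\[
 H_k(\tau)=\frac{\big(k(k+2)-(2k+1)\tau\big)(k+\tau^2)^2}{k^2(k+1)^2}
 =\Big(1-\frac{1-\tau(1-\tau)}{(k+1-\tau)^2}\Big)\Big(1-\frac{\tau(1-\tau)(k-\tau)}{k(k+1)}\Big)^2
\]
The second form shows that $H\le1$. For $k\ge12$ it also gives
\[
 H_k\ge\frac{143}{144}\Big(\frac{51}{52}\Big)^2>0.955>\frac3\pi=0.95492\ldots
\]
For $k=1$ we have $A<B$ by \eqref{Bp}. For the remaining $k$, note that $H_k(0)=1-(k+1)^{-2}$ and $H_k(1)=1-k^{-2}$, and that $H_k'(\tau)$ has the sign of
\begin{equation}\label{sign}
 -5(2k+1)\tau^2+4k(k+2)\tau-k(2k+1)
\end{equation}

For $k=2$, the zeros of \eqref{sign} are $\tau_\pm=(16\pm\sqrt6)/25$, with $0<\tau_-<2/3<\tau_+<1$. So the maximum of $H_2$ on $[\frac23,1]$, which corresponds to $p\in[\frac49,\frac12]$, is $H_2(\tau_+)=0.775\ldots<7/9$. Its maximum on $[0,1]$ is $H_2(0)=8/9<3/\pi$.

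For $k\ge3$, the quadratic \eqref{sign} is negative at $0$ and equals $(2k-5)(k+1)>0$ at $1$. So $H_k$ first strictly decreases and then strictly increases. Hence $H_3\le15/16<3/\pi$. The function $H_4$ starts at $24/25$, ends at $15/16$, and thus crosses $3/\pi$ once. It does so between $\tau=0.014$ and $\tau=0.016$, which gives $p_*$.

For $5\le k\le10$, both boundary values of $H_k$ exceed $3/\pi$. The values $H_k(1/2)$ are less than $0.904$, $0.920$, $0.931$, $0.939$, $0.946$ and $0.951$, respectively. This gives the other six intervals.

Finally, for $k=11$, the zero of \eqref{sign} in $[0,1]$ lies between $0.49$ and $0.491$, so that
\[
 H_{11}\ge\frac{(143-23\cdot0.491)(11+0.49^2)^2}{132^2}>0.95499>\frac3\pi\qedhere
\]
\end{proof}

For the next two lemmas, let $\theta:=2/9$, and let $\nu$ be the measure on $]0,\infty[$ with density $\ee^{-\theta u}/\sqrt{\pi u}$. Then $\int\ee^{-su}\,\nu(\dd u)=(s+\theta)^{-1/2}$ for $s\ge0$.

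\begin{lemma}\label{Llevel}
Let $p\in{]0,\frac12]}$. Put $y:=1/3$ if $p\le4/9$, and $y:=1/2$ otherwise. Then
\[
 \sqrt{A(p)}\;\mu\big(|f_p|>\ee^{-x}\big)\le\nu(\,]0,x]\,)\qquad\quad(0<x\le\log(1/y))
\]
\end{lemma}

\begin{proof}
Here $k\ge2$. Let $\Phi:=\tau|d_k|+(1-\tau)|d_{k+1}|$. Since $|f_p|\le\Phi$ and $\Phi(\pi-t)=\Phi(t)$, we have, with $|\cdot|$ denoting Lebesgue measure on the right,
\begin{equation}\label{fold}
 \mu\big(|f_p|>\ee^{-x}\big)\le\frac2\pi\,\big|\{t\in[0,\pi/2]:\Phi(t)>\ee^{-x}\}\big|
\end{equation}
On $[0,\pi/\ell]$, the function $d_\ell$ is nonnegative. It is also decreasing there, being an average of functions $\cos(jt)$ with $|j|<\ell$. So $\Phi=f_p$ on $[0,\frac\pi{k+1}]$, and this function decreases there. We claim that
\begin{equation}\label{side}
 \Phi(t)\le y\qquad\quad\Big(\frac\pi{k+1}\le t\le\frac\pi2\Big)
\end{equation}

First we check that $|d_\ell|\le1/3$ on $[\frac\pi{\ell+1},\frac\pi2]$ for $\ell\ge3$. On $[\frac\pi{\ell+1},\frac\pi\ell]$ this follows from $d_\ell(\frac\pi{\ell+1})=1/\ell$. On $[\frac\pi\ell,\frac\pi2]$ it follows for $\ell\ge6$ from $\ell\sin(\pi/\ell)\ge3$. For $\ell=3,4,5$ we have on that interval, with $a:=\cos t$,
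\[
 d_3=\frac{4a^2-1}3\in[-\tfrac13,0],\quad
 d_4=2a^3-a\in\big[-\sqrt{2/27},0\big],\quad
 d_5=\frac{16a^4-12a^2+1}5\in[-\tfrac14,\tfrac15]
\]
This proves \eqref{side} for $k\ge3$. For $k=2$, we have $0\le a\le1/2$ and $\Phi=\tau a+(1-\tau)(1-4a^2)/3\le1/2$. This expression is affine in $\tau$. It is at most $1/3$ for $\tau=0$, and it equals $\frac13-\frac29(1-2a)(1-a)\le\frac13$ for $\tau=2/3$. As $p\le4/9$ means $\tau\le2/3$, the claim \eqref{side} follows.

Next we bound the fourth moment of $\Tn_p$. The law $\Vn_\ell$ has variance $v=(\ell^2-1)/12$ and fourth moment $(9v^2-v)/5$. With $w:=1-\tau$ and $m:=2k+1\ge5$, this gives
\[
 \int u^4\,\Tn_p(\dd u)=\frac95\sigma^4-\frac{3m^2w^2-m(3m-4)w+(m-3)(m+1)}{240}\le\frac95\sigma^4
\]
because the quadratic in $w$ has discriminant $m^2(52-3m^2)<0$. Hence
\[
 f_p(t)\le1-\tfrac12(2\sigma t)^2+\tfrac3{40}(2\sigma t)^4\qquad\quad(t\in\R)
\]
Define $t_x>0$ by $2\sigma t_x=\sqrt{2x}\,(1-2x/27)$. Using $(1-u)^4\le1-4u+6u^2$ for $0\le u\le1$, we get
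\begin{align*}
 f_p(t_x)&\le1-x\Big(1-\frac{2x}{27}\Big)^2+\frac3{10}x^2\Big(1-\frac{2x}{27}\Big)^4\\
 &\le1-x+0.4482\,x^2-0.0943\,x^3+0.0099\,x^4
\end{align*}
On the other hand, $x\le\log3<1.1$. The polynomial $\frac1{24}-\frac x{120}+\frac{x^2}{720}-\frac{x^3}{5040}$ decreases on $[0,1.1]$ and exceeds $0.0339$ at $1.1$. So
\[
 \ee^{-x}\ge\sum_{j=0}^7\frac{(-x)^j}{j!}\ge1-x+0.5\,x^2-0.1667\,x^3+0.0339\,x^4
\]
Therefore $\ee^{-x}-f_p(t_x)\ge x^2(0.0518-0.0724\,x+0.024\,x^2)>0$, since the last factor decreases on $[0,1.1]$ to the value $0.0012$.

Now let $t\in[0,\pi/2]$ with $\Phi(t)>\ee^{-x}$. Then $t<\pi/(k+1)$ by \eqref{side}, and so $t<t_x$ by the monotonicity of $f_p$. Thus \eqref{fold} yields
\[
 \sqrt{A(p)}\;\mu\big(|f_p|>\ee^{-x}\big)\le\sqrt{2\pi}\,\sigma\,\frac2\pi\,t_x
 =\int_0^x\frac{1-\theta u}{\sqrt{\pi u}}\,\dd u\le\nu(\,]0,x]\,)\qedhere
\]
\end{proof}

\begin{lemma}\label{Lint}
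Let $p\in{]0,1[}$ and $I_p(s):=\int|f_p|^s\,\dd\mu$. Then $I_p(2)=(2B(p))^{-1/2}$ and
\begin{align}
 I_p(s)&<(s\,\psi(p))^{-1/2}\qquad\quad(s>2)\label{Is}\\
 I_p(s)&<(s\,A(p))^{-1/2}\qquad\quad(s\ge3)\label{Is3}
\end{align}
\end{lemma}

\begin{proof}
Since $c(\ell_1,\ell_2)=1/\max\{\ell_1,\ell_2\}$, Lemma~\ref{Lred} gives
\[
 I_p(2)=q(p,p)=\frac{\tau^2}k+\frac{1-\tau^2}{k+1}=(2B(p))^{-1/2}
\]

The case $p>1/2$ is covered by Mattner and Roos (2007a, (29) and (8)), but there is a short direct argument. With $w:=2(1-p)$, we have $A(p)=\pi w/2$ and $f_p(t)=1-2w\sin^2(t/2)$. The substitution $v=\sqrt w\sin(t/2)$ gives
\[
 \sqrt w\,I_p(s)=\frac4\pi\int_0^{\sqrt w}|1-2v^2|^s\sqrt{1-v^2/w}\;\dd v
\]
This increases with $w$. Its value at $w=1$ is $\frac2\pi\int_0^{\pi/2}\cos^s(t)\,\dd t$, which is less than $\sqrt{2/(\pi s)}$ because $\cos t\le\ee^{-t^2/2}$ on $[0,\pi/2]$. So $I_p(s)<(sA(p))^{-1/2}$ for all $s>0$.

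From now on let $p\le1/2$ and $s>2$. Take $y$ from Lemma~\ref{Llevel}, and put $L:=\log(1/y)$ and $J:=\sqrt{A(p)}\,I_p$. Then $J(2)=\sqrt{\pi H(p)/6}$. The function $h(z):=z^s-y^{s-2}z^2$ is nonpositive on $[0,y]$, vanishes at $y$, and increases on $[y,1]$. Hence Lemma~\ref{Llevel} and Fubini's theorem yield
\begin{align*}
 J(s)-y^{s-2}J(2)&\le\int_y^1h'(z)\sqrt{A(p)}\;\mu(|f_p|>z)\,\dd z
 \;\le\;\int_0^Lh(\ee^{-u})\,\nu(\dd u)\\
 &=\frac1{\sqrt{s+\theta}}-\frac{y^{s-2}}{\sqrt{2+\theta}}+\int_L^\infty\big(-h(\ee^{-u})\big)\,\nu(\dd u)\\
 &\le\frac1{\sqrt{s+\theta}}-\frac{y^{s-2}}{\sqrt{2+\theta}}
 +\frac{y^{s+\theta}}{\sqrt{\pi L}}\Big(\frac1{2+\theta}-\frac1{s+\theta}\Big)
\end{align*}
In the last step we replaced $\sqrt{\pi u}$ by $\sqrt{\pi L}$ in the density of $\nu$. With
\[
 \Delta(s):=\frac1{\sqrt s}-\frac1{\sqrt{s+\theta}},\quad
 \beta:=\frac{y^{2+\theta}}{\sqrt{\pi L}},\quad
 R(s):=y^{2-s}\Delta(s)-\Delta(2)-\beta\Big(\frac9{20}-\frac1{s+\theta}\Big)
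\]
the estimate reads
\begin{equation}\label{key}
 J(s)\le\frac1{\sqrt s}+y^{s-2}\Big(J(2)-\frac1{\sqrt2}-R(s)\Big)
\end{equation}
We have $0.036<\Delta(2)<0.0363$. Moreover, $s^{3/2}\Delta(s)=\frac12\int_0^\theta(1+u/s)^{-3/2}\,\dd u$ is increasing, so that
\begin{equation}\label{logder}
 \frac{\dd}{\dd s}\log\big(y^{2-s}\Delta(s)\big)\ge L-\frac3{2s}
\end{equation}

Let $y=1/2$, so that $\beta<0.146$. The right-hand side of \eqref{logder} exceeds $-0.06$ on $[2,3]$ and is positive for $s\ge3$. Hence $y^{2-s}\Delta(s)\ge0.94\,\Delta(2)$, and
\[
 R(s)>-0.06\cdot0.0363-0.146\cdot0.45>-0.068
\]
By Lemma~\ref{Lratio}, $J(2)-1/\sqrt2<\sqrt{7\pi/54}-1/\sqrt2<-0.068$. So \eqref{key} gives $J(s)<1/\sqrt s$, which proves both claims.

Let $y=1/3$, so that $\beta<0.047$. The right-hand side of \eqref{logder} now exceeds $0.34$ for $s\ge2$. Hence
\[
 R'(s)>0.34\cdot0.036-0.047\cdot0.45^2>0
\]
and $R(s)>R(2)=0$. Put $\kappa:=\sqrt{A(p)/\psi(p)}\ge1$. Then $J(2)\le\kappa/\sqrt2$. Since $3^{2-s}\le\sqrt{2/s}$, inequality \eqref{key} gives
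\[
 J(s)<\frac1{\sqrt s}+3^{2-s}\,\frac{\kappa-1}{\sqrt2}\le\frac\kappa{\sqrt s}
\]
which is \eqref{Is}. If $s\ge3$, then, using $H\le1$ in the last step,
\[
 R(s)\ge R(3)>0.0607-0.0363-0.0066>0.0165>\sqrt{\frac\pi6}-\frac1{\sqrt2}\ge J(2)-\frac1{\sqrt2}
\]
and \eqref{key} gives \eqref{Is3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By Lemma~\ref{Lred}, the maximum of the left-hand side of \eqref{normal} is $q_n:=q(p,\ldots,p)$. For $n\ge3$, we use $q_n\le I_p(n)$ and \eqref{Is3}. For $n=2$, we have $q_2=(2B(p))^{-1/2}$, which is less than $(2A(p))^{-1/2}$ exactly for $p\in G$. For $n=1$, we have $q_1=p$ and
\[
 p^2A(p)=\frac\pi6\,H(p)\Big(\frac{k+\tau}{k+\tau^2}\Big)^2\le\frac\pi6\Big(\frac54\Big)^2<1
\]
The set $G$ was determined in Lemma~\ref{Lratio}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The first two identities in \eqref{examples} are the values of $q_1$ and $q_2$ just used. For even $n$, we have $q_n=I_p(n)$. The substitution $t=x/\sqrt n$ and Fatou's lemma give
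\[
 \liminf_{n\to\infty,\ n\text{ even}}\sqrt n\,q_n\ge\frac2\pi\int_0^\infty\ee^{-2\sigma^2x^2}\,\dd x=\frac1{\sqrt{A(p)}}
\]
Since $q_n$ decreases in $n$, this and Theorem~\ref{T2} prove the third identity. By \eqref{examples}, every function $g$ admissible in \eqref{main} satisfies $g\le B$ and $g\le A$.

It remains to prove \eqref{main} and the claim about strictness. Put $\psi_j:=\psi(p_j)>0$ and $\Psi:=\sum_j\psi_j$, and assume that $\psi_1$ is the largest of the $\psi_j$. By Lemma~\ref{Lred}, it suffices to bound $q:=q(p_1,\ldots,p_n)$.

Suppose first that $\psi_1\le\Psi/2$. The exponents $s_j:=\Psi/\psi_j$ are at least $2$, and their reciprocals sum to one. So H\"older's inequality and Lemma~\ref{Lint} give
\[
 q\le\prod_{j=1}^nI_{p_j}(s_j)^{1/s_j}\le\Psi^{-1/2}
\]
Equality requires $s_j=2$ and $\psi_j=B(p_j)$ for all $j$. Then $n=2$ and $B(p_1)=B(p_2)$, hence $p_1=p_2$, and $B(p_1)\le A(p_1)$.

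Now suppose that $\rho:=\Psi-\psi_1<\psi_1$, which includes the case $n=1$. We show that $q^{-2}>\Psi$. Let $k,\tau$ be the parameters of $p_1$. If $k=1$, then \eqref{Bp} gives
\[
 q^{-2}\ge p_1^{-2}>2\pi(1-p_1)=2\psi_1>\Psi
\]
So let $k\ge2$, and put $b(z):=\big(k(k+1)/(k+z)\big)^2$. Then $p_1^{-2}=b(\tau)$ and $\rho<\psi_1\le B(p_1)=b(\tau^2)/2$. The second derivative of $x\mapsto b(\ee^x)$ has the sign of $2\ee^x-k$, which is negative for $x<0$. Hence
\begin{equation}\label{concave}
 b(\tau\tau')\ge\tfrac12b(\tau^2)+\tfrac12b(\tau'^2)\qquad\quad(\tau\le\tau'\le1)
\end{equation}
with strict inequality if $\tau<\tau'$.

If $\rho\le b(1)/2$, then \eqref{concave} with $\tau'=1$ yields
\[
 q^{-2}\ge b(\tau)\ge\tfrac12b(\tau^2)+\tfrac12b(1)\ge\psi_1+\rho=\Psi
\]
Here the second inequality is strict if $\tau<1$, and the third is strict if $\tau=1$.

If $\rho>b(1)/2$, then $\rho=b(\tau'^2)/2$ for some $\tau'\in{]\tau,1[}$. Put $p':=(k+\tau')/(k(k+1))$, so that $B(p')=\rho$. We apply H\"older's inequality with the exponent $2$ for $f_{p'}$ and the exponents $2\rho/\psi_j\ge2$ for $f_{p_2},\ldots,f_{p_n}$. By Lemma~\ref{Lint},
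\[
 q(p',p_2,\ldots,p_n)\le\frac1{\sqrt{2\rho}}=\frac{k+\tau'^2}{k(k+1)}
\]
We also have $q(\frac1{k+1},p_2,\ldots,p_n)\le\frac1{k+1}$. Now $p_1=\frac\tau{\tau'}\,p'+(1-\frac\tau{\tau'})\frac1{k+1}$, and $q$ is affine in its first variable on $[\frac1{k+1},\frac1k]$. So these two bounds combine to
\[
 q\le\frac{k+\tau\tau'}{k(k+1)}
\]
By \eqref{concave}, we conclude that $q^{-2}\ge b(\tau\tau')>B(p_1)+\rho\ge\Psi$.
\end{proof}

\section*{References}
{\small
\noindent Where an arXiv number is given, the year and the numbering of results refer to the arXiv text.
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Ball, K. (1986). Cube slicing in $\R^n$. \emph{Proc. Amer. Math. Soc.} \textbf{97}, 465--473.
\item Barbour, A.D. and Xia, A. (1999). Poisson perturbations. \emph{ESAIM Probab. Statist.} \textbf{3}, 131--150.
\item Bobkov, S.G. and Chistyakov, G.P. (2014). Bounds on the maximum of the density for sums of independent random variables. \emph{J. Math. Sci.} \textbf{199}, 100--106.
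\item Bretagnolle, J. (2004). Sur l'in\'egalit\'e de concentration de Doeblin--L\'evy, Rogozin--Kesten. In: \emph{Parametric and Semiparametric Models with Applications to Reliability, Survival Analysis, and Quality of Life}, Birkh\"auser, Boston, 533--551.
\item Haagerup, U. (1981). The best constants in the Khintchine inequality. \emph{Studia Math.} \textbf{70}, 231--283.
\item Ju\v{s}kevi\v{c}ius, T. (2022). The sharp form of the Kolmogorov--Rogozin inequality and a conjecture of Leader--Radcliffe. arXiv:2201.09861. Published in \emph{Bull. London Math. Soc.}
\item Kanter, M. (1976). Probability inequalities for convex sets and multidimensional concentration functions. \emph{J. Multivariate Anal.} \textbf{6}, 222--236.
\item Kesten, H. (1969). A sharper form of the Doeblin--L\'evy--Kolmogorov--Rogozin inequality for concentration functions. \emph{Math. Scand.} \textbf{25}, 133--144.
\item Kurauskas, V. (2026). An asymptotically optimal bound for the concentration function of a sum of independent integer random variables. arXiv:2603.11043.
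\item Leader, I. and Radcliffe, A.J. (1994). Littlewood--Offord inequalities for random variables. \emph{SIAM J. Discrete Math.} \textbf{7}, 90--101.
\item Madiman, M., Melbourne, J. and Roberto, C. (2021). Bernoulli sums and R\'enyi entropy inequalities. arXiv:2103.00896.
\item Mattner, L. and Roos, B. (2007a). A shorter proof of Kanter's Bessel function concentration bound. \emph{Probab. Theory Related Fields} \textbf{139}, 191--205.
\item Mattner, L. and Roos, B. (2007b). Maximal probabilities of convolution powers of discrete uniform distributions. arXiv:0706.0843.
\item Melbourne, J. and Roberto, C. (2021). Transport-majorization to analytic and geometric inequalities. arXiv:2110.03641.
\item Nazarov, F.L. and Podkorytov, A.N. (2000). Ball, Haagerup, and distribution functions. In: \emph{Complex Analysis, Operators, and Related Topics}, Birkh\"auser, Basel, 247--267.
\item Xu, P., Madiman, M. and Melbourne, J. (2018). An exact upper bound on the $L^p$ Lebesgue constant and the $\infty$-R\'enyi entropy power inequality for integer valued random variables. arXiv:1808.07732.
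\end{list}}

\end{document}
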